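\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\qedbox}{\hfill \ensuremath{\Box}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\yes}{\textsc{yes}}
\newcommand{\no}{\textsc{no}}

\begin{document}

\title{Density-based group testing:\\ are there at least $k$ defectives?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\noindent In density-based group testing a subset $Q$ of $n$ objects tests positive exactly when at least $\alpha|Q|$ of its elements are defective, where $0<\alpha<1$ is fixed. One test tells whether the overall density of defectives reaches $\alpha$. We ask how many adaptive tests are needed to tell whether it reaches another value $\beta$. For every fixed $\beta\ne\alpha$ in $(0,1)$ the answer is $\Theta(n)$ for deterministic algorithms and $\Theta(\sqrt{n\log n})$ for randomized algorithms with bounded error. More generally, we determine up to a factor depending only on $\alpha$ the cost of deciding whether there are at least $k$ defectives. We do this for every $k$ in the deterministic case, and for every $k$ outside a window of width $O(\sqrt n\log^{3/2}n)$ around $\alpha n$ in the randomized case. Inside the window $O(\log^2n)$ randomized tests suffice. We also show that if there are at least $k$ defectives and $m\le k\le n/2$, then finding $m$ of them takes $\Theta(\frac nk\log 2m+m\log\frac nk)$ randomized tests.
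\end{abstract}

\section{Introduction}\label{intro}

Group testing goes back to Dorfman \cite{dorfman}, who proposed in 1943 to screen recruits for syphilis by testing mixtures of their blood samples. In the classical model an unknown subset $D$ of $[n]=\{1,\dots,n\}$ is defective, and a test tells whether a chosen set meets $D$. Many variants and applications are surveyed in \cite{ajs}.

A few defectives may go unnoticed in a large pool. Gerbner, Keszegh, P\'alv\"olgyi and Wiener \cite{gkpw} modelled this by \emph{density tests}: a number $0<\alpha<1$ is fixed, and the answer to a question $Q\subseteq[n]$ is \yes{} if $|Q\cap D|\ge\alpha|Q|$ and \no{} otherwise. They studied the number $g(n,k,\alpha,m)$ of adaptive questions needed to find $m$ defectives when it is known that $|D|\ge k$. Their main theorem says that it equals $n/a+m\log a$, where $a=\lfloor1/\alpha\rfloor$, up to an additive term depending only on $k$.

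In that problem the information $|D|\ge k$ comes for free. Here we ask what it costs to obtain it. If $k=\lceil\alpha n\rceil$, then it is enough to ask $[n]$. For any other $k$ we have to test one density with an instrument built for another. To our knowledge this question has not been studied before.

\begin{definition}
Let $h(n,k,\alpha)$ be the least $q$ such that a deterministic adaptive algorithm asking at most $q$ questions decides, for every $D\subseteq[n]$, whether $|D|\ge k$. Let $\tilde h(n,k,\alpha)$ be the same number for randomized algorithms that are correct with probability at least $2/3$ for every $D$.
\end{definition}

Throughout the paper $1\le k\le n$, logarithms are binary, and
\[\Delta=|k-\alpha n|.\]
We assume that $n$ is large enough in terms of $\alpha$. Unless stated otherwise, implied constants depend only on $\alpha$. In all proofs these constants, and the lower bound on $n$, can be chosen uniformly for $\alpha$ in a compact subinterval of $(0,1)$.

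For $k\ne\lceil\alpha n\rceil$ we show that $h(n,k,\alpha)=\Theta(\Delta+\log n)$. So for $k=\lceil\beta n\rceil$, with a fixed $\beta\ne\alpha$ in $(0,1)$, no deterministic algorithm does much better than testing the elements one by one. One might expect randomness to be of little use, since $k$ defectives have to be distinguished from $k-1$, and with classical tests this is indeed so. With density tests, however, the answer drops to $\Theta(\sqrt{n\log n})$. This is a special case of Theorem \ref{main}, which gives the order of $\tilde h(n,k,\alpha)$ whenever $\Delta\ge\sqrt n\log^{3/2}n+1$.

The algorithms resemble titration. We use randomness to collect a set that is rich in defectives, we determine its content exactly, and then we use it again and again to measure the other elements. The lower bounds show that up to a constant factor nothing better can be done in this range.

The problem closest in spirit is chemical threshold testing, studied by Damaschke \cite{damchem} and by De Bonis, Gargano and Vaccaro \cite{debonis}. There the concentration of a liquid is approximated with an indicator that has a fixed threshold. But a liquid can be divided into parts of equal concentration, which we cannot do with a set.

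The closest techniques come from work on the majority function. Posobin \cite{posobin} computes it with $O(\frac nt\log t)$ majority questions of size at most $t$. We use two of his ideas: counting a block by binary search on the threshold, and finding a balanced set by binary search and then discarding it. Lecomte, Ramakrishnan and Tan \cite{lrt} proved that $\Omega(\frac nt\log t)$ arbitrary non-adaptive yes-no questions about $t\le n^{1-\varepsilon}$ elements each are needed. As they explain, the trade-off between $t$ and $\frac nt\log t$ also produces the exponent $\sqrt{n\log n}$ in the classical depth-three circuits for majority. Their bound does not apply here, since our questions are adaptive, randomized and of unrestricted size. Padding a test with known defectives is a standard device in threshold group testing \cite{damthr}, and repeated doubling of a reference set is used by Eppstein and Hirschberg \cite{eh}.

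Section \ref{bounds} settles the deterministic problem and gives a first randomized algorithm. Section \ref{mainsec} contains the main theorem. In Section \ref{finding} the same tools give the order of the randomized version of $g(n,k,\alpha,m)$ for $k\le n/2$. We close with some open problems.

\section{Upper and lower bounds}\label{bounds}

The \emph{surplus} of a set $A$ is
\[w(A)=|A\cap D|-\alpha|A|.\]
It is additive: a defective contributes $1-\alpha$ and a non-defective contributes $-\alpha$. We call $A$ \emph{positive} if $w(A)\ge0$, that is, if the answer to it is \yes, and \emph{negative} otherwise. A question $Q$ is \emph{critical} if $-1\le w(Q)<0$, or equivalently if $|Q\cap D|=\lceil\alpha|Q|\rceil-1$. Adding a new element $x$ to $D$ changes the answer to $Q$ exactly when $Q$ is critical and contains $x$.

We regard a deterministic algorithm with at most $q$ questions as a binary tree of depth at most $q$, which proceeds arbitrarily after contradictory answers. The tree has fewer than $2^q$ questions and at most $2^q$ leaves.

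We need two standard estimates. If $X$ is a binomial or hypergeometric random variable with variance $v>0$, then
\begin{equation}\label{prob}
\max_i\Pr(X=i)\le\frac1{\sqrt v}\qquad\text{and}\qquad \E|X-\E X|\ge\frac v{\sqrt{3v+1}}.
\end{equation}
Indeed, $X$ is distributed as a sum of independent $0$-$1$ variables; for the hypergeometric case see \cite{vm}. Hence $|\E e^{i\theta X}|\le e^{-2v\theta^2/\pi^2}$ for $|\theta|\le\pi$, and Fourier inversion gives the first bound. The fourth central moment is at most $3v^2+v$, and H\"older's inequality gives the second.

It is enough to study the values of $k$ on one side of $\alpha n$.

\begin{proposition}\label{sym}
Let $k>\lceil\alpha n\rceil$, $k'=n-k+1$ and $\alpha'=1-\alpha+\eta$, where $\eta>0$ is small enough in terms of $n$ and $\alpha$. Then $k'<\alpha'n$, $h(n,k,\alpha)=h(n,k',\alpha')$ and $\tilde h(n,k,\alpha)=\tilde h(n,k',\alpha')$.
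\end{proposition}

\begin{proof}
We have $k'\le(1-\alpha)n$. A nonempty set $Q$ is negative exactly when $|Q\setminus D|/|Q|>1-\alpha$. This ratio has finitely many possible values, so for small $\eta$ the condition is the same as $|Q\setminus D|\ge\alpha'|Q|$. Also, $|D|<k$ exactly when $|\overline D|\ge k'$. So the two problems correspond to each other under $D\mapsto\overline D$.
\qedbox\end{proof}

The next lemma is the binary search of \cite[Theorem 1]{gkpw}.

\begin{lemma}\label{halving}
With $\lceil\log n\rceil$ questions we can find a defective in a nonempty positive set, or a non-defective in a negative set. If $[n]$ is negative, then with $O(m+\log n)$ questions we can either find $m$ non-defectives or determine $D$.
\end{lemma}

\begin{proof}
Split the set into two nearly equal halves and ask one. If its answer differs from that of the whole set, then by additivity the other half has the answer of the whole set. Repeating this proves the first statement. For the second, keep halving a negative set as long as its size is at least $2\lceil m/(1-\alpha)\rceil$, and then ask its elements one by one. If no halving took place, then we know $D$. Otherwise the last set is negative and has at least $m/(1-\alpha)$ elements, so it contains $m$ non-defectives.
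\qedbox\end{proof}

\begin{theorem}\label{det}
If $k\ne\lceil\alpha n\rceil$, then $h(n,k,\alpha)=\Theta(\Delta+\log n)$.
\end{theorem}

\begin{proof}
By Proposition \ref{sym} we may assume $k<\alpha n$.

Upper bound: if $[n]$ is positive, then $|D|\ge k$. Otherwise apply Lemma \ref{halving} with $m=n-\lfloor k/\alpha\rfloor\le\Delta/\alpha+1$. If we have not determined $D$, then discard $m$ non-defectives and ask the remaining set. Since $\lceil\alpha\lfloor k/\alpha\rfloor\rceil=k$, the answer tells whether $|D|\ge k$.

Lower bound: consider an algorithm with at most $q$ questions, all nonempty. First we use the vertex argument familiar from discrepancy theory \cite{bf}. Let $Q_1,Q_2,\dots$ be the questions asked when $D=\emptyset$, and let $0<\alpha_0<\alpha$. The polytope of vectors $y\in[0,1]^n$ with $\sum_{x\in Q_i}y_x\le\alpha_0|Q_i|$ for all $i$ contains the constant vector $\alpha_0$. So it has a vertex $y$ with $\sum_x y_x\ge\alpha_0n$, and a vertex has at most $q$ fractional coordinates. The set $D=\{x:y_x=1\}$ has at least $\alpha_0n-q$ elements and gives the same answers as $\emptyset$. Hence $\alpha_0n-q<k$, and letting $\alpha_0\to\alpha$ we get $q\ge\Delta$.

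It remains to show $q=\Omega(\log n)$, and for this we may assume $k\ge\alpha n/2$. Suppose $2^q\le n^{1/10}$, and consider all questions of the tree together with their complements. Start with $Z=\emptyset$, and as long as one of these sets $A$ satisfies $0<|A\setminus Z|<\sqrt n$, add $A$ to $Z$. At the end $|Z|\le2n^{3/5}$, and every question $Q$ is of one of three types: $Q\subseteq Z$, or $\overline Q\subseteq Z$, or both $Q$ and $\overline Q$ have at least $\sqrt n$ elements outside $Z$.

Let $D$ be a uniformly random $(k-1)$-set containing $Z$. For $Q$ of the third type $|Q\cap D|$ has variance $\Omega(\sqrt n)$, so by (\ref{prob}) $Q$ is critical with probability $O(n^{-1/4})$. Thus we can fix $D$ so that no such question is critical. A question of the second type has $w(Q)\le w([n])=k-1-\alpha n<-1$, and one of the first type is positive. So no question is critical, and adding an element to $D$ does not change the output, a contradiction.
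\qedbox\end{proof}

We turn to randomized algorithms. Elements of known status allow us to move the threshold of a test.

\begin{lemma}\label{padding}
Let $P$ be a nonempty set and let $s\ge0$.
\begin{itemize}
\item[(a)] If we know $s$ defectives outside $P$ and $|P|\le1+(1-\alpha)s$, then one question tells whether $P$ contains a defective.
\item[(b)] If we know $s$ defectives and $s$ non-defectives outside $P$, and $|P|\le1+\min\{\alpha,1-\alpha\}s$, then for any $1\le i\le|P|$ one question tells whether $|P\cap D|\ge i$.
\end{itemize}
\end{lemma}

\begin{proof}
Ask $P$ together with $y$ known defectives and $z$ known non-defectives. The answer tells whether $|P\cap D|$ is at least $\theta(y,z)=\lceil\alpha(|P|+y+z)\rceil-y$. Changing $y$ or $z$ by one changes $\theta$ by at most one. In both parts $\theta(s,0)\le1\le\theta(0,0)$, and in (b) also $\theta(0,s)\ge|P|$. So $\theta$ takes all the required values.
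\qedbox\end{proof}

Thus every defective that we find speeds up the search for the next one.

\begin{lemma}\label{find}
Let $1\le m\le k$. There is a randomized algorithm that never declares a non-defective element defective and, if $|D|\ge k$, finds $m$ defectives using $O(\frac nk\log2m+m\log\frac{2n}k)$ questions in expectation.
\end{lemma}

\begin{proof}
Put $b_j=\lfloor\min\{1+(1-\alpha)j,\,n/k\}\rfloor$. Suppose that we know $j<k/2$ defectives. Choose a random set of $b_j$ of the other elements, which is possible as $n/k\le n-k+1$, and test by Lemma \ref{padding}(a) whether it contains a defective. If $|D|\ge k$, then it does with probability at least $1-(1-\frac k{2n})^{b_j}\ge\frac{b_jk}{4n}$. Repeat until this happens, and then find a defective by ordinary binary search, again using Lemma \ref{padding}(a). The expected number of questions is at most
\[\frac{4n}{b_jk}+\lceil\log b_j\rceil=O\left(\frac n{(j+1)k}+\log\frac{2n}k\right).\]
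Summing over $j$ proves the lemma for $m\le\lceil k/2\rceil$.

For larger $m$, first find $j=\lceil k/2\rceil$ defectives in this way. Partition the other elements into $O(n/k+k)$ blocks of size at most $b_j$. Go through the blocks, and as long as the current block contains a defective, find one by binary search and remove it. We reach $m$ defectives after $O(n/k+k+m\log\frac{2n}k)$ further questions, and $k\le2m$.
\qedbox\end{proof}

\begin{theorem}\label{first}
For integers $1\le s\le k\le\alpha n$,
\[\tilde h(n,k,\alpha)=O\left(\frac nk\log2s+s\log\frac{2n}k+\frac ns\log\Big(2+\frac{ks}n\Big)\right).\]
\end{theorem}

\begin{proof}
If $[n]$ is positive, then we are done. Otherwise find $s$ non-defectives (or determine $D$) by Lemma \ref{halving}, and find $s$ defectives by Lemma \ref{find}. The first of these steps costs $O(s+\log n)=O(s+n/s)$ questions.

Partition the other elements into $\ell=\Theta(n/s)$ pools, possibly empty, that are small enough for Lemma \ref{padding}(b). Count the defectives in one pool after another, trying the thresholds $1,2,4,\dots$ and then using binary search. Stop as soon as the answers prove $|D|\ge k$. Let $x_i$ be the number of defectives proved to lie in the $i$th pool when we stop. We have spent $O(\log(2+x_i))$ questions on this pool. One answer at most doubles $x_i$ or raises it from $0$ to $1$, so $\sum x_i\le2k$. By concavity the pools cost $O(\ell\log(2+2k/\ell))$ questions in all.

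So if $|D|\ge k$, then the algorithm proves this with at most $T$ questions in expectation, where $T$ has the order stated in the theorem. If no proof has been found after $3T$ questions, we declare $|D|<k$. By Markov's inequality the probability of error is at most $1/3$.
\qedbox\end{proof}

\section{The main theorem}\label{mainsec}

We now show that Theorem \ref{first}, with the right $s$, is optimal when $k/n$ stays bounded away from $\alpha$ from below. Closer to $\alpha$ a different algorithm is needed.

\begin{theorem}\label{main}
Let $1\le k\le\alpha n$ and $\Delta=\alpha n-k$.
\begin{itemize}
\item[(i)] If $k\le\sqrt{n\log n}$, then
\[\tilde h(n,k,\alpha)=\Theta\left(\frac nk\log2k\right).\]
\item[(ii)] If $\sqrt{n\log n}<k\le\alpha n/2$, then
\[\tilde h(n,k,\alpha)=\Theta\left(\sqrt{n\,\log\frac nk\,\log\frac{2k}{\sqrt{n\log n}}}\right).\]
\item[(iii)] If $k>\alpha n/2$ and $\Delta\ge\sqrt n\log^{3/2}n$, then
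\[\tilde h(n,k,\alpha)=\Theta\left(\Delta\sqrt{\frac{\log n}n}\right).\]
\item[(iv)] If $\Delta<\sqrt n\log^{3/2}n$, then $\tilde h(n,k,\alpha)=O(\log^2n)$.
\end{itemize}
For $k>\lceil\alpha n\rceil$ the same holds with $k$ and $\alpha$ replaced by $n-k+1$ and $1-\alpha$ in $\Delta$, in the conditions and in the bounds.
\end{theorem}

\begin{corollary}
Let $\alpha,\beta\in(0,1)$ be fixed and different. Deciding whether $|D|\ge\beta n$ takes $\Theta(n)$ questions deterministically and $\Theta(\sqrt{n\log n})$ questions with randomization. The implied constants depend on $\alpha$ and $\beta$.
\end{corollary}

Notice that $\tilde h$ is not monotone in $k$ below $\alpha n$. Its order is $\sqrt n\log n$ for $k\approx\sqrt n$, falls to $\sqrt{n\log n}$ for $k\approx\sqrt{n\log n}$, returns to $\sqrt n\log n$ for $k\approx n^{3/4}$, and is $\sqrt{n\log n}$ again for $k\approx\alpha n/2$.

The last sentence of the theorem follows from the rest by Proposition \ref{sym}. So for the remainder of this section let $k\le\alpha n$. In case (ii) we write
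\[L=\log\frac nk,\qquad M=\log\frac{2k}{\sqrt{n\log n}}.\]
Then $1\le L,M\le\log n$ and $L+M\ge\frac13\log n$, and hence $\log n\le6LM$.

\subsection*{The upper bound}

In case (i) apply Theorem \ref{first} with $s=\lceil k/\log2k\rceil$. Considering $k\le n^{1/4}$ and $k>n^{1/4}$ separately, we see that $k^2\log n=O(n\log^22k)$. Hence $s\log n=O(\frac nk\log2k)$ and $ks/n=O(1)$, so all three terms are $O(\frac nk\log2k)$.

In case (ii) take $s=\lceil\sqrt{nM/L}\,\rceil\le k$. The first term is $O(\sqrt{n\log n})$, the second is $O(sL)$, and $ks/n=O(2^M\sqrt{M\log n/L})=O(2^MM)$. So all three terms are $O(\sqrt{nLM})$.

As $k/n$ approaches $\alpha$, collecting defectives one at a time becomes wasteful. Instead we collect a set of large surplus without identifying its elements. Call a set \emph{measured} if we know its surplus.

\begin{lemma}\label{titrate}
Let $A$ be measured, let $X$ be disjoint from $A$, and suppose that exactly one of $A$ and $A\cup X$ is positive. With $\lceil\log n\rceil$ questions we can find a measured set $Y\subseteq X$ such that
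\begin{align*}
-\alpha\le w(A)+w(Y)&<0&&\text{if $A$ is positive,}\\
0\le w(A)+w(Y)&<1-\alpha&&\text{if $A$ is negative.}
\end{align*}
\end{lemma}

\begin{proof}
Order $X$, and let $X_i$ consist of its first $i$ elements. Binary search finds an $i$ such that $A\cup X_{i-1}$ has the same answer as $A$, while $A\cup X_i$ has the other answer. Since an element contributes $1-\alpha$ or $-\alpha$, the set $Y=X_i$ satisfies the inequalities. They confine $w(Y)$ to an interval of length less than one, and $w(Y)+\alpha|Y|$ is an integer. So $Y$ is measured.
\qedbox\end{proof}

\begin{lemma}\label{useU}
Let $\sigma\ge1$ and $U\subseteq[n]$ be given. There is a deterministic algorithm with $O((\Delta/\sigma+\log2\sigma)\log n)$ questions that either decides correctly whether $|D|\ge k$ or gives up. It does not give up if $w(U)\ge3\sigma$ or if $[n]$ is positive.
\end{lemma}

\begin{proof}
If $[n]$ is positive, then $|D|\ge k$. So assume $w([n])<0$.

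In the first part we build measured sets $S_0\subset S_1\subset\dots\subset S_J\subseteq U$ whose surpluses $\sigma_j$ satisfy
\[\sigma_0=1-\alpha,\qquad2\sigma_j<\sigma_{j+1}<2\sigma_j+1,\qquad\sigma_J\ge\sigma.\]
We describe it assuming $w(U)\ge3\sigma$. Whenever we deduce from this assumption that a set is positive or negative, we confirm it by a question and give up if it is false. We also give up if $U=\emptyset$.

The set $U$ is positive, so by Lemma \ref{halving} we can find a defective in it. This element forms $S_0$. Suppose that we have $S_j$ and that $\sigma_j<\sigma$. Then $w(S_j\cup\overline U)=\sigma_j+w([n])-w(U)<0$. So Lemma \ref{titrate} gives a measured $Y\subseteq\overline U$ with $-\sigma_j-\alpha\le w(Y)<-\sigma_j$. Now $Y$ is negative, while $w(Y\cup(U\setminus S_j))\ge w(U)-2\sigma_j-\alpha>0$. So Lemma \ref{titrate} gives a measured $Z\subseteq U\setminus S_j$ with $\sigma_j<w(Z)<\sigma_j+1$. Put $S_{j+1}=S_j\cup Z$. This part ends after $J=O(\log2\sigma)$ steps, each using $O(\log n)$ questions.

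In the second part we remove measured sets from a set $R$, starting with $R=[n]$. We always know the number $\delta=\Delta+w(\overline R)$, and
\begin{equation}\label{balance}
|D|-k=w(R)+\delta.
\end{equation}
We will maintain $\delta>-1$. After each removal we ask $R$. If it is positive, then $|D|-k>-1$ by (\ref{balance}), so $|D|\ge k$ and we stop. Hence $R$ is negative as long as we continue.

For $j=J,J-1,\dots,0$ do the following. While $\delta\ge\sigma_j$, apply Lemma \ref{titrate} to $A=S_j$ and $X=R\setminus S_j$, and remove the resulting set from $R$. Here $S_j\subseteq R$, because every set removed earlier avoids some $S_i$ with $i\ge j$. Each removal decreases $\delta$ by more than $\sigma_j$ and at most $\sigma_j+\alpha$, so $\delta>-1$ remains true. There are at most $\Delta/\sigma$ removals for $j=J$, and at most $\sigma_{j+1}/\sigma_j=O(1)$ for each $j<J$.

Now $\delta<1-\alpha$. While $\delta>0$, find a non-defective in $R$ by Lemma \ref{halving} and remove it. This decreases $\delta$ by $\alpha$, so it happens $O(1)$ times. If we still have not stopped, then $\delta\le0$ and $w(R)<0$, so $|D|<k$ by (\ref{balance}). Each removal costs $O(\log n)$ questions, which gives the bound.
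\qedbox\end{proof}

Randomness is needed only to find $U$. From now on let
\[\sigma=\sqrt{n\log n}\qquad\text{and}\qquad\gamma=\alpha(1-\alpha)/32.\]

\begin{lemma}\label{findU}
Let $\log^{3/2}n/\sqrt n\le\varepsilon\le\gamma$. With $O(\varepsilon\sigma)$ questions we can produce a random set $U$ such that $\Pr(w(U)\ge3\sigma)\ge\gamma^2/4$ whenever $(\alpha-\varepsilon)n\le|D|\le\alpha n$.
\end{lemma}

\begin{proof}
Let $b=\lfloor\gamma^2/\varepsilon^2\rfloor\ge1$ and $T=\lceil6\sigma/(\gamma\sqrt b)\rceil=O(\varepsilon\sigma)$. Then $Tb=O(\sigma/\varepsilon)=O(n/\log n)$, so $Tb\le n/2$. Choose $T$ disjoint $b$-sets $B_1,\dots,B_T$ uniformly at random, ask them, and let $U$ be the union of the positive ones. Thus $w(U)=\sum_iw(B_i)^+$, where $x^+=\max\{x,0\}$.

The variable $H=|B_i\cap D|$ is hypergeometric. Since $\alpha/2\le|D|/n\le\alpha$ and $b\le n/2$, its variance lies between $\alpha(1-\alpha)b/4$ and $b/4$. By (\ref{prob}),
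\[\E(H-\E H)^+=\tfrac12\,\E|H-\E H|\ge2\gamma\sqrt b.\]
The surplus $w(B_i)$ differs from $H-\E H$ by a constant of absolute value at most $\varepsilon b\le\gamma\sqrt b$. Hence $\E\,w(B_i)^+\ge\gamma\sqrt b$ and $\E\,w(B_i)^2\le b$. It follows that $\E\,w(U)\ge T\gamma\sqrt b\ge6\sigma$, and by the Cauchy--Schwarz inequality $\E\,w(U)^2\le T^2b$. The Paley--Zygmund inequality, $\Pr(X\ge\frac12\E X)\ge(\E X)^2/(4\E X^2)$ for $X\ge0$, finishes the proof.
\qedbox\end{proof}

In cases (iii) and (iv) let $\varepsilon=\max\{\Delta/n,\ \log^{3/2}n/\sqrt n\}$. In both cases we have to show $\tilde h(n,k,\alpha)=O(\varepsilon\sigma)$. If $\varepsilon>\gamma$, then this follows from Theorem \ref{first} with $s=\lceil\sigma\rceil$.

Otherwise run the algorithm of Lemma \ref{findU}, followed by that of Lemma \ref{useU}. Make $\lceil8/\gamma^2\rceil$ independent attempts, and declare $|D|<k$ if all of them give up. An error is possible only if $k\le|D|<\alpha n$, and then its probability is at most $e^{-2}$. Since $\varepsilon\sigma\ge\log^2n$, the number of questions is
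\[O\left(\varepsilon\sigma+\frac{\varepsilon n\log n}\sigma+\log^2n\right)=O(\varepsilon\sigma).\]
This proves all the upper bounds.

\subsection*{The lower bound}

We start with a standard sensitivity argument: the critical questions have to cover a fixed fraction of the elements. Let $\lambda=(1-\alpha)/6$.

\begin{lemma}\label{cover}
If $q\ge\tilde h(n,k,\alpha)$, then there is a deterministic algorithm with at most $q$ questions and the following property. If $D$ is a uniformly random $(k-1)$-set and $\Pi$ is the union of the critical questions asked, then $\Pr(|\Pi|\ge\lambda n)\ge1/5$.
\end{lemma}

\begin{proof}
Let $x$ be a uniformly random element of $\overline D$. Run the randomized algorithm on $D$ and on $D\cup\{x\}$ with the same random choices. Both outputs are correct with probability at least $1/3$, and we can fix the random choices so that this remains true. If both outputs are correct, then the two runs differ, so $x\in\Pi$. Hence the variable $|\Pi\setminus D|/(n-k+1)$, which lies in $[0,1]$, has mean at least $1/3$. So it is at least $1/6$ with probability at least $1/5$.
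\qedbox\end{proof}

There are two obstacles to such a cover. The first is that for small $k$ a large question is almost never critical until many defectives have been met.

Given a deterministic algorithm, define its \emph{simulation} as follows. We maintain a set $W$ of exposed elements, which is empty at first. If the next question $Q$ satisfies $|Q|\le2(|W\cap D|+1)/\alpha$, then we call it \emph{small}, add it to $W$, and answer it truthfully. Otherwise we answer \no{} and leave $W$ unchanged. We abort as soon as $|W|>n/2$. A \emph{fault} is a question that is not small and has $w(Q)\ge-1$. If there is no fault and no abort, then the simulation is the true run, and all critical questions asked lie in $W$.

\begin{lemma}\label{expose}
Let $p=k/n\le\alpha/(4e)$, and let $D$ be a uniformly random set of a given size at most $k$. Simulate an algorithm with at most $q$ questions, and put $G=e^{4pq/\alpha}-1$. Then at the end
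\[\E|W\cap D|\le G,\qquad\E|W|\le\frac{nG}{2k},\qquad\Pr(\text{there is a fault})\le q\left(\frac{4ep}\alpha\right)^2.\]
\end{lemma}

\begin{proof}
The course of the simulation up to any moment depends only on the status of the elements exposed so far. Given this history, $D\setminus W$ is a uniformly random subset of $\overline W$ of a given size at most $k$. So while $|W|\le n/2$, any $\ell$ given elements outside $W$ are all defective with conditional probability at most $(2p)^\ell$.

Write $j=|W\cap D|$. A step exposes at most $2(j+1)/\alpha$ elements, so in expectation it multiplies $j+1$ by at most $1+4p/\alpha$. After $i$ steps $\E(j+1)\le(1+4p/\alpha)^i$, which gives the first bound. The second follows from
\[\E|W|\le\frac2\alpha\sum_{i=0}^{q-1}\left(1+\frac{4p}\alpha\right)^i\le\frac G{2p}.\]

If $Q$ is a fault, then $Q\setminus W$ contains at least $\alpha|Q|-1-j>\alpha|Q|/2>1$ defectives. With $\ell=\lceil\alpha|Q|/2\rceil\ge2$, the conditional probability of this is at most
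\[\binom{|Q|}\ell(2p)^\ell\le\left(\frac{4ep}\alpha\right)^\ell\le\left(\frac{4ep}\alpha\right)^2.\]
Summing over the steps gives the third bound.
\qedbox\end{proof}

This settles case (i). Suppose that $q=\tilde h(n,k,\alpha)\le\frac{\alpha n}{4k}\ln(1+\lambda k/10)$, and simulate the algorithm of Lemma \ref{cover}. Then $G\le\lambda k/10$, so $\Pr(|W|\ge\lambda n)\le1/20$ by Markov's inequality. The probability of a fault is $O(\frac kn\log2k)=o(1)$. If neither event occurs, then $\Pi\subseteq W$ and $|\Pi|<\lambda n$. This contradicts Lemma \ref{cover}. Therefore
\[\tilde h(n,k,\alpha)>\frac{\alpha n}{4k}\ln\left(1+\frac{\lambda k}{10}\right)=\Omega\left(\frac nk\log2k\right).\]

The second obstacle is that $q$ answers carry only $q$ bits. A long critical question is much denser than a typical set, so the number of bits limits its length. A critical question must also hit one exact value, so the number of bits limits how many essentially different ones can be asked. The next lemma combines these two limits.

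\begin{lemma}\label{key}
Let $k\ge2$, $\rho=(k-1)/n$, and
\[d=\alpha\log\frac\alpha\rho+(1-\alpha)\log\frac{1-\alpha}{1-\rho}.\]
Every integer $q\ge\max\{\tilde h(n,k,\alpha),10\log n\}$ satisfies
\[q^2=\Omega\left(nd\log\Big(2+\frac kq\Big)\right).\]
\end{lemma}

\begin{proof}
Take the algorithm and the random set $D$ of Lemma \ref{cover}. Let $\Pr^*$ denote probability when instead the elements are defective independently with probability $\rho$. Under $\Pr^*$ the most likely value of $|D|$ is $k-1$, so $\Pr(\mathcal E)\le(n+1)\Pr^*(\mathcal E)$ for every event $\mathcal E$.

First we bound the size of the critical questions. Let $z=\frac{\alpha(1-\rho)}{(1-\alpha)\rho}$, so that $1<z\le n/(1-\alpha)$. For a fixed set $Q$, Markov's inequality applied to $z^{|Q\cap D|}$ gives
\[{\Pr}^*(Q\text{ is critical})\le z^{1-\alpha|Q|}(1-\rho+\rho z)^{|Q|}=z\,2^{-d|Q|}.\]
Put $t=2q/d$. The tree has fewer than $2^q$ questions. So the probability that one of them is critical and larger than $t$ is at most $(n+1)z2^{-q}=o(1)$. Thus with probability at least $1/10$ we have $|\Pi|\ge\lambda n$ and all critical questions have size at most $t$.

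Let $u=\lambda n/(2q)$. Go through the critical questions of the run in order, and select a question if it has at least $u$ elements outside the questions selected before. The unselected questions add at most $qu=\lambda n/2$ elements to the union of the selected ones. So with probability at least $1/10$ we select at least
\[r=\left\lceil\frac{\lambda n}{2t}\right\rceil\ge\frac{\lambda nd}{4q}\]
questions. In particular $r\le q$.

Now fix sets $Q_1,\dots,Q_r$, each having at least $u$ elements outside the previous ones. Under $\Pr^*$, condition on the status of the elements of $Q_1\cup\dots\cup Q_{i-1}$. Then $Q_i$ is critical only if the number of defectives among its new elements takes one particular value. This number is binomial with variance at least $v=u\rho(1-\rho)$. By (\ref{prob}),
\[{\Pr}^*(Q_1,\dots,Q_r\text{ are all critical})\le v^{-r/2}.\]
The first $r$ selected questions are specified by a leaf of the tree and a subset of the path leading to it, so there are at most $4^q$ candidates for them. Therefore
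\[\frac1{10}\le(n+1)\,4^q\,v^{-r/2},\]
which gives $r\log v\le6q$. Using this if $v\ge2$, and $r\le q$ if $v<2$, we get $r\log(2+v)\le12q$. Since $r\ge\lambda nd/(4q)$ and $v=\lambda(k-1)(1-\rho)/(2q)=\Omega(k/q)$, the lemma follows.
\qedbox\end{proof}

In cases (ii) and (iii) let $F$ be the expression inside $\Theta(\cdot)$ in Theorem \ref{main}, and let $q=\max\{\tilde h(n,k,\alpha),\lceil10\log n\rceil\}$. Since $F\ge\log^2n$, it is enough to prove $q=\Omega(F)$, and for this we may assume $q\le F$. By Pinsker's inequality $d\ge2(\alpha-\rho)^2$.

In case (ii) this gives $d\ge\alpha^2/2$. From the definition of $d$ also $d\ge\alpha L-1$, so $d=\Omega(L)$. Moreover, $k/q\ge k/F\ge2^{M-1}/\sqrt M$, so $\log(2+k/q)=\Omega(M)$. Lemma \ref{key} gives $q^2=\Omega(nLM)=\Omega(F^2)$.

In case (iii) we have $d\ge2(\Delta/n)^2$ and $k/q\ge\frac\alpha2\sqrt{n/\log n}$. Lemma \ref{key} gives $q^2=\Omega(\Delta^2\log n/n)=\Omega(F^2)$. This completes the proof of Theorem \ref{main}.\qedbox

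\medskip

\noindent\emph{Remark.} The lower bounds of Theorem \ref{main} hold even if it is promised that $|D|\in\{k-1,k\}$. The proof of Lemma \ref{cover} also explains the contrast with classical tests mentioned in the introduction. There the critical questions are those answered \no, so $\Pi$ avoids $D$ and is determined by the leaf. For $k=\lceil\beta n\rceil$ a fixed set of size $(1-\beta)n/6$ avoids $D$ with exponentially small probability. So linearly many classical tests are needed, even with randomization.

\section{Finding $m$ defectives}\label{finding}

We return to the search problem of \cite{gkpw}. Let $\tilde g(n,k,\alpha,m)$ be the least number of questions with which a randomized algorithm outputs $m$ defectives with probability at least $2/3$ whenever $|D|\ge k$. With classical tests the relevant quantity is $m\log\frac nk$; see Bshouty and Haddad-Zaknoon \cite{bh}. With density tests, plain sampling spends about $n/k$ questions on each defective. The next theorem shows that the true additional cost grows only logarithmically with $m$.

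\begin{theorem}
If $1\le m\le k\le n/2$, then
\[\tilde g(n,k,\alpha,m)=\Theta\left(\frac nk\log2m+m\log\frac nk\right).\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{find} and Markov's inequality.

For the lower bound let $q=\tilde g(n,k,\alpha,m)$ and $p=k/n$, and let $D$ be a uniformly random $k$-set. Fixing the random choices, we get a deterministic algorithm with at most $q$ questions that succeeds with probability at least $2/3$. It has at most $2^q$ possible outputs, and each is contained in $D$ with probability at most $p^m$. This gives the usual counting bound
\[q\ge m\log\frac nk-\log\frac32\ge\frac25\,m\log\frac nk.\]

Let $c>0$ be a small constant depending on $\alpha$. If $p\log2m\ge c$, then $\frac nk\log2m\le\frac1c\log^22m=O(m)$, and we are done. So let $p\log2m<c$, and suppose that $q\le\frac\alpha{4p}\ln(1+m/20)$. Apply Lemma \ref{expose}, in which now $G\le m/20$. Each of the events $|W\cap D|\ge m$ and $|W|>n/2$ has probability at most $1/20$. The probability of a fault is $O(p\log2m)$, which is at most $1/20$ if $c$ is small.

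If the simulation ends with $|W\cap D|<m$ and $|W|\le n/2$, then its output contains an element outside $W\cap D$. Given the history of the simulation, this element is defective with probability at most $2p\le1/20$. So the true run succeeds with probability at most $4/20$, a contradiction. Hence $q=\Omega(\frac nk\log2m)$.
\qedbox\end{proof}

\section{Open problems}

We have not determined the order of $\tilde h(n,k,\alpha)$ in case (iv) of Theorem \ref{main}. The term $\log^2n$ comes from Lemma \ref{useU}, which runs a binary search on each of about $\log n$ scales. Can these searches share their work? The simplest instance is $\alpha=1/2$ and $k=\lfloor n/2-\sqrt n\rfloor$, where we do not know whether $O(\log n)$ randomized questions suffice.

For fixed $\beta\ne\alpha$ it would be interesting to know whether $\tilde h(n,\lceil\beta n\rceil,\alpha)/\sqrt{n\log n}$ converges. Lemma \ref{key} suggests that the limit may be a constant multiple of the square root of the relative entropy $\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}$.

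Our algorithms are highly adaptive. How many rounds of simultaneous questions are needed to decide whether $|D|\ge\beta n$ with $O(\sqrt{n\log n})$ questions in all?

Finally, measuring a set relies on the threshold being perfectly sharp. In \cite{gkpw} a model with two thresholds is proposed, in which the answer is arbitrary for densities between them. Can a randomized algorithm decide whether $|D|\ge\beta n$ with $o(n)$ questions when there is a fixed gap between the thresholds? If not, how narrow does the gap have to be?

\end{document}
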